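\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{An exchange argument for on-line learning\\ with discrete couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\nb}{{\sum}'}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\maketitle

\begin{abstract}
Kinzel and Urbanczik found that no on-line update of a binary student
improves its mean overlap with an Ising perceptron, whereas Hebb's rule
succeeds with of order $\sqrt N$ values per coupling. We derive the first
result from one summation by parts, which replaces both the central limit
theorem and the saddle point method. For binary inputs it holds as soon as
the overlap $R$ satisfies $R\ge\sqrt{8/N}$. The Hebbian learning curve is
obtained by reading the examples in reverse order.
\end{abstract}

A network which learns on-line discards every example after one update, so
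all it knows about the rule has to be kept in its couplings. If each of the
$N$ couplings can take only $L$ values, the smallest possible change of a
coupling may be larger than a single example can justify.

Kinzel and Urbanczik \cite{KU} made this precise for a perceptron teacher
with binary couplings. Their main result is that for $L=2$ no update is
better, on average, than doing nothing. They also showed that Hebbian
learning works for $L=\lambda\sqrt N$. Later studies obtain discrete students
from continuous or many-valued hidden variables \cite{RK,Bal}. The only
derivation of the result for $L=2$ that we know of is the original one. It
evaluates an average over teachers for large $N$, by the central limit
theorem if the input is weakly correlated with the student, and by a saddle
point calculation, which is not written out, for the remaining binary inputs.
To complete it one needs a limit theorem for constrained spins, and control
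of the relative error when a label is exponentially rare.

Here we show that the average need not be evaluated. Its sign follows, at
finite $N$, from the fact that exchanging two couplings of the teacher leaves
the ensemble unchanged. The probability of the label cancels, so rare labels
need no separate treatment. The tool is Stein's identity for exchangeable
pairs \cite{Stein}. Inserting a truncated linear function into it is a
standard device, see \cite[Lemma 2.1]{CF}, and our use of the positive part
is close to a step in the local tail bounds of \cite{KS}. On the
unconstrained cube, such bounds were applied to biased halfspaces in
\cite{KK}. None of these results is assumed below.

Let the teacher $B$ and the student $J$ lie in $\{-1,1\}^N$, with overlap
$R=B^TJ/N$. Given an input $\xi\ne0$ and its label
$\sigma_B(\xi)=\sign(B^T\xi)$, where $\sign0$ is fixed to be either $1$ or
$-1$, an update rule returns $J'=f(J,\xi,\sigma_B(\xi))\in\{-1,1\}^N$. As in
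\cite{KU}, the rule is called useful if
\begin{equation}
 \av{B^TJ'}>NR\;, \label{useful}
\end{equation}
where $\av{\ldots}$ is the uniform average over the teachers with $B^TJ=NR$.
The impossibility of on-line learning in \cite{KU} is the statement that
(\ref{useful}) cannot hold at positive $R$ when $N$ is large. This is trivial
for $R=1$, so let $0<R<1$, and put
\[
 m=J^T\xi/|\xi|\;,\qquad \epsilon=\max_i|\xi_i|/|\xi|\;.
\]
We prove the following.

\medskip\noindent
{\em No update rule is useful if either
\begin{itemize}
\item[\rm(a)] $\xi\in\mathbb R^N$ and $\epsilon\,(1+|m|)\le R(1-R)/50$, or
\item[\rm(b)] $\xi\in\{-1,1\}^N$ and $NR^2\ge8$.
\end{itemize}}

\noindent
For fixed $R$ and large $N$, case (a) contains the generic patterns of
\cite{KU}, which have $\epsilon\to0$ and $m=O(1)$. Case (b) contains every
binary input, and hence every binary query.

We begin with the reduction used in \cite{KU}. Multiplying the $i$-th
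component of all vectors by $J_i$, we may assume $J=(1,\ldots,1)$, so that
$\sum_iB_i=NR$. Fix a label $\sigma$ which occurs, and set $x=\sigma\xi$ and
$h=x^TB$. The set $A$ of teachers giving this label is $\{h>0\}$ or
$\{h\ge0\}$. Writing $\av{\ldots}_A$ for the average over $A$, it suffices to
show that
\begin{equation}
 \av{B_i}_A>0\quad\mbox{for all } i\;. \label{pos}
\end{equation}
Indeed, $J'$ is constant on $A$, so (\ref{pos}) gives
$\av{B^TJ'}_A\le\sum_i\av{B_i}_A=NR$, with equality only for $J'=J$.
Averaging over the label excludes (\ref{useful}), even for rules which are
random or are told the value of $R$.

Each teacher has a set $P$ of $p=N(1+R)/2$ positive sites and a set $Q$ of
$q=N(1-R)/2$ negative ones. Exchanging its couplings at $j\in P$ and $l\in Q$
gives a neighbour $B'$ in the same ensemble. Let $\nb$ denote the sum over
the neighbours of $B$, and let $\Delta F=F(B)-F(B')$. Further, put
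\[
 \mu=\av h=R\sum_ix_i\;,\qquad y_i=x_i-\frac1N\sum_jx_j\;,\qquad
 s^2=\sum_iy_i^2\;.
\]
Then $\Delta h=2(y_j-y_l)$ and $h-\mu=2\sum_Py_j=-2\sum_Qy_l$, whence
\[
 \nb\Delta h=N(h-\mu)\;,\qquad
 \nb(\Delta h)^2=4q\sum_Py_j^2+4p\sum_Qy_l^2+2(h-\mu)^2\;.
\]
Since $q\le p$, and since the sum of $(y_j-y_l)^2$ over all pairs $j<l$ is
$Ns^2$, every teacher satisfies
\begin{equation}
 4qs^2\le\nb(\Delta h)^2\le4Ns^2\;. \label{squares}
\end{equation}
Being neighbours is a symmetric relation, and interchanging $B$ and $B'$
reverses the sign of $\Delta h$. So for any function $F$ we may sum by parts:
\begin{equation}
 N\av{(h-\mu)F}=\av{F\,\nb\Delta h}=\frac12\av{\nb\Delta h\,\Delta F}\;.
 \label{parts}
\end{equation}

Take first $F=\max(h,0)=h1_A$. Then $\Delta h\,\Delta F$ is at most
$(\Delta h)^2$ and vanishes unless $B$ or $B'$ lies in $A$. By symmetry, the
right hand side of (\ref{parts}) is at most $\av{1_A\nb(\Delta h)^2}$, and
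(\ref{squares}) gives $\av{(h-\mu)h}_A\le4s^2$. As
$\av h_A^2\le\av{h^2}_A$, the mean field $\nu=\av h_A\ge0$ obeys
\begin{equation}
 \nu(\nu-\mu)\le4s^2\;, \label{field}
\end{equation}
however small the set $A$ may be.

In case (a) we show that few teachers in $A$ are near the decision boundary.
Normalize $|x|=1$. Then $|\mu|\le|m|$ and $s^2=1-m^2/N$, so (\ref{field})
implies $\nu\le|m|+2$. Also $1/N\le\epsilon^2$, so
$s^2\ge1-\epsilon^2m^2>48/50$. An exchange alters $h$ by at most
$\delta=4\epsilon$. Let $D$ be the set of teachers in $A$ with $h\le\delta$,
and take
\[
 F=1_A\,\min(h+\delta,\,3\delta)\;.
\]
This is a nondecreasing function of $h$, so $\Delta h\,\Delta F\ge0$ always.
For $B\in D$ we even have $\Delta h\,\Delta F\ge(\Delta h)^2$, because
$\Delta F=\Delta h$ if $B'\in A$, and $\Delta F\ge\delta\ge\Delta h\ge0$ if
$B'\notin A$. Thus (\ref{parts}) and the lower bound in (\ref{squares}) yield
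\begin{equation}
 (1-R)\,s^2\,\frac{|D|}{|A|}\le\av{(h-\mu)F}_A\le3\delta\,(\nu+|m|)
 \le24\,\epsilon\,(1+|m|)\;. \label{layer}
\end{equation}
Under (a) this means $|D|/|A|<R/2$. Now use (\ref{parts}) with $F=1_A$ and
with the linear function $B_i$, of mean $R$, in place of $h$. It reads
\[
 N\sum_{B\in A}(B_i-R)=\sum_{B\in A}\nb\,1_{\{B'\notin A\}}\,\Delta B_i\;.
\]
Only teachers in $D$ have neighbours outside $A$. For each of them at most
$N$ exchanges alter $B_i$, and they alter it by $2$. Hence
$|\av{B_i}_A-R|\le2|D|/|A|<R$, which proves (\ref{pos}).

In case (b), inequality (\ref{field}) alone is enough. Let $k$ of the $x_i$
equal $-1$ and the others $1$. By permutation symmetry $\av{B_i}_A$ depends
only on $x_i$, and
\[
 \sum_{i:\,x_i=\pm1}\av{B_i}_A=\frac{NR\pm\nu}{2}\;.
\]
So (\ref{pos}) can fail only if $k\ge1$ and $\nu\ge NR$. But $\mu=NR-2kR$ and
$s^2=4k(N-k)/N$, so that (\ref{field}) would then give
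\begin{equation}
 NR\cdot2kR\le\nu(\nu-\mu)\le4s^2<16k\;,
\end{equation}
contrary to $NR^2\ge8$. This completes the proof.

Condition (a) also shows that exceptional inputs are exponentially rare. Let
the $\xi_i$ be independent, with mean zero, variance at least $c>0$ and
$|\xi_i|\le C$. By Hoeffding's inequality \cite{Hoe}, a sum of $N$
independent variables, each confined to an interval of length $d$, differs
from its mean by more than $\eta N$ with probability at most
$2e^{-2N\eta^2/d^2}$. So, up to an exponentially small probability,
$|\xi|^2\ge cN/2$ and $|J^T\xi|\le\eta N$. Then
$\epsilon(1+|m|)\le C\sqrt{2/(cN)}+2C\eta/c$, and (a) holds for small $\eta$
and large $N$. For independent components from any fixed distribution with
mean zero and finite positive variance, (a) still holds with probability
tending to one, since $\epsilon\to0$ and $m=O(1)$ in probability. The
exponential rate stated in \cite{KU} does need an assumption on the tails.
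With power law tails, the event $|\xi_1|>\sum_{i>1}|\xi_i|$, on which the
label reveals $B_1$, is only polynomially rare.

We turn to couplings in $\{1,\ldots,L\}$, started as in \cite{KU} from
$J_i=K$, where $L=2K$. The inputs are independent and uniform on
$\{-1,1\}^N$, with $N\ge2$. Hebb's rule adds $u_i=\xi_i\sigma_B(\xi)$ to
$J_i$, unless this would leave the allowed range. The estimate of the teacher
is $\tilde B_i=1$ for $J_i>K$ and $\tilde B_i=-1$ otherwise, and
$R_t=B^T\tilde B/N$ is its overlap after $t$ examples. Let $\E$ denote the
average over the inputs. The signs $v_i=B_iu_i$ are identically distributed
and add up to $|B^T\xi|$, while $v_iv_j=B_iB_j\xi_i\xi_j$. Therefore
\begin{equation}
 \E\,v_i=\beta:=\frac1N\,\E\Big|\sum_j\xi_j\Big|\sim\sqrt{\frac2{\pi N}}\;,
 \qquad \E\,v_iv_j=0\quad(i\ne j)\;. \label{bias}
\end{equation}
Incidentally, the binary rule $J'=\sigma_B(\xi)\,\xi$ has mean overlap
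$\beta$, so the constant $8$ in (b) cannot be lowered below $2/\pi$.

No decoupling of the sites has to be assumed, because they are negatively
correlated. The argument is that of Lehmann \cite{Leh}. The quantity
$Y_i=B_i\tilde B_i$ is a nondecreasing function of the $t$ successive values
of $v_i$. For $i\ne j$, replace the pairs $(v_i,v_j)$, one time step after
another, by pairs of independent signs of mean $\beta$. With the other time
steps held fixed, $Y_iY_j=(a_i+c_iv_i)(a_j+c_jv_j)$ with $c_i,c_j\ge0$, so by
(\ref{bias}) the replacement raises the mean by $c_ic_j\beta^2\ge0$. Hence
$\E\,Y_iY_j\le\E\,Y_i\;\E\,Y_j$, and
\begin{equation}
 \operatorname{Var}R_t\le1/N\;. \label{var}
\end{equation}

To find the mean we read the examples backwards, which is the pathwise form
of Siegmund's duality \cite{Sie,GT}. For $0<l<L$, the statement $J_i>l$ after
an update is equivalent to $J_i>l-u_i$ before it. For $l=0$ it is always
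true, and for $l=L$ always false. Start from $l=K$ at time $t$ and go back to
the initial value $J_i=K$. This shows that $\tilde B_i=1$ exactly if the sum
of the $u_i$, taken in reverse order and stopped on reaching $\pm K$, is
positive. So let $Z_t$ be a walk which starts at $0$, steps up or down with
probabilities $(1\pm\beta)/2$, and is absorbed at $\pm K$. Then
\[
 |\E\,R_t-\rho_t|\le w_t\;,\quad\mbox{where}\quad
 \rho_t=\Pr(Z_t>0)-\Pr(Z_t<0)\;,\quad w_t=\Pr(Z_t=0)\;.
\]
All paths of length $t$ which return to $0$ have the same probability
$2^{-t}(1-\beta^2)^{t/2}$. Thus $w_t=O(t^{-1/2})$, uniformly in $N$ and $L$,
and steps into $0$ are equally likely from either side. Only the steps out of
$0$ change $\rho_t$, so $\rho_{t+1}-\rho_t=\beta w_t$. The returning paths
are counted by the $t$-th power of the adjacency matrix of the $L-1$ interior
points \cite{Fel}. Its eigenvalues are $2\cos(\pi n/L)$ for $0<n<L$, with
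orthonormal eigenvectors $\sqrt{2/L}\,\sin(\pi nl/L)$. At the midpoint $l=K$
only odd $n$ contribute, and with $z_n=\sqrt{1-\beta^2}\,\cos(\pi n/L)$ we
obtain
\begin{equation}
 w_t=\frac2L\sum_{n<L,\ n\ {\rm odd}}z_n^t\;,\qquad
 \rho_t=\frac{2\beta}L\sum_{n<L,\ n\ {\rm odd}}\frac{1-z_n^t}{1-z_n}\;.
 \label{exact}
\end{equation}
A path absorbed at $K$ is $((1+\beta)/(1-\beta))^K$ times as likely as its
mirror image, so $\rho_t$ rises from $0$ to
$\rho_\infty=\tanh(K\operatorname{artanh}\beta)$.

Now let $N\to\infty$ with $t/N\to\alpha\in(0,\infty]$. If $L/\sqrt N\to0$,
then $\rho_\infty\to0$ and the overlap vanishes. If
$L/\sqrt N\to\lambda\in(0,\infty)$, then
$N(1-z_n)\to\gamma_n=1/\pi+\pi^2n^2/(2\lambda^2)$. Since $1-z_n\ge n^2/L^2$,
the $n$-th term of $\rho_t$ is at most $4\beta L/n^2$, and the limit may be
taken term by term. In view of (\ref{var}), {\em the overlap $R_t$ converges
in mean square to}
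\begin{equation}
 R(\alpha)=\frac2\lambda\sqrt{\frac2\pi}\,\sum_{n=1,3,5,\ldots}
 \frac{1-e^{-\gamma_n\alpha}}{\gamma_n}>0\;,\qquad
 R(\infty)=1-\frac2{1+e^{\sqrt{2/\pi}\,\lambda}}\;. \label{curve}
\end{equation}
This is the learning curve of \cite{KU}, with relaxation time $1/\gamma_1$.
(The constant $\sqrt{8/\pi}$ in Eq.~(9) of the arXiv version should read
$\sqrt{2/\pi}$. Only then does Eq.~(10) there vanish at $\alpha=0$.) If
$L/\sqrt N\to\infty$ and $\alpha$ is finite, the walk is absorbed by time $t$
with vanishing probability, and the normal limit of the free walk gives the
clipped Hebbian value $\operatorname{erf}\sqrt{\alpha/\pi}$ of \cite{VB}.

The result for $L=2$ concerns, here as in \cite{KU}, the criterion
(\ref{useful}), and it should not be read as excluding a blind search of
unlimited duration. A student who draws a new random $J$ after every mistake
will eventually hit $B$ and stay there. We have not addressed the further
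conjecture of \cite{KU}, that no algorithm improves on the scaling
$L=\lambda\sqrt N$.

\end{document}
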